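\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Cpf}{C_{PF}}
\newcommand{\Cmm}{C_{MM}}
\newcommand{\Csum}{C_{sum}}

\title{On the Fairness of Rate Allocation in Additive Noise Channels:\\
The Fair Point Characterizes Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian multiple access channel (MAC), one rate vector is max-min fair, proportional fair and sum-rate optimal. We prove the converse. Consider average power constraints and an additive noise, scalar or vector, that has a density, finite entropy and a finite logarithmic moment. Fix any two of the three objectives. If they can be met together for every number of users and all powers and signatures, then the noise is Gaussian. The noise is also Gaussian if the capacity region is always a polymatroid. For scalar noise, two users sharing one fixed total power suffice, both in the polymatroid statement and for max-min fairness against sum rate. The price of fairness is nevertheless bounded in the scalar MAC: every Pareto optimal allocation attains more than $1-1/e$ of the sum capacity, while either fair allocation can attain less than $0.88$ of it. For the Gaussian broadcast channel (BC), we show that the Schur-convexity conjecture of Shum and Sung holds for two users and fails for every larger number.
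\end{abstract}

\section{Introduction}

Three rules are in common use for choosing a point in a capacity region. One maximizes the sum rate. {\em Max-min fairness} gives absolute priority to the users with the lowest rates. {\em Proportional fairness}~\cite{Kelly} maximizes the product of the rates. In a general convex region they select different points.

In the Gaussian MAC there is no need to choose. The capacity region is a polymatroid~\cite{TH}, and Shum and Sung~\cite{SS} show that its max-min fair point achieves the sum capacity and is majorized by every other point that does so. It is therefore proportional fair as well, and they call it {\em the} fair point. The underlying facts on polymatroids go back to Fujishige~\cite{Fuj} and to Dutta and Ray~\cite{DR}. Related algorithms are in~\cite{MMK}.

Is this a property of multiple access, or of Gaussian noise? There is some reason to expect the former. Take any scalar additive noise, with single-user capacity $C(P)$ at power $P$. The largest sum rate of a set $S$ of users is exactly $C(\sum_{i\in S}P_i)$. This is a generalized symmetric rank function, the class studied in~\cite{SS}. The capacity region thus lies inside a polymatroid of the same type as in the Gaussian case, and it touches every one of the rank constraints.

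We show that the fair point belongs to Gaussian noise alone. Under mild regularity assumptions, every other noise makes each pair of the three rules disagree in some MAC. The proof links fairness to the decomposition of random variables. If fairness costs nothing, then the optimal input at a low power is an independent summand of the optimal input at a higher power. The zeros of its moment generating function are then confined to a discrete set, so they cannot move as the power varies. This forces the inputs to be Gaussian, and an argument with Fisher information shows that the noise is Gaussian too.

Earlier work on non-Gaussian noise goes mainly in two directions. The first bounds the loss of Gaussian codebooks. It is at most half a bit for one user~\cite{ZE}, and additive and multiplicative guarantees for the MAC are discussed in~\cite{GKM}. The second describes the optimal single-user input. Its support is studied in~\cite{Das,FA}, and the case of uniform noise is solved in~\cite{Zhang}. We are not aware of an earlier characterization of the noise by the shape of the capacity region or by its fair allocations.

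We also settle the conjecture in~\cite{SS} that the proportional fair capacity of the Gaussian BC is Schur-convex in the noise powers.

Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:results} states the results. The MAC is treated in Section~\ref{sec:MAC} and the BC in Section~\ref{sec:BC}. Three proofs are deferred to the appendix.

\section{Fairness, Majorization and Admissible Noise}
\label{sec:def}

Let $\Omega=\{1,\ldots,K\}$ be the users, and let $\RR\subseteq\mathbb{R}_+^K$ be a compact convex region containing a vector with positive components. We write $\vec r(S)=\sum_{i\in S}r_i$. Logarithms are natural.

A point $\vec r^{MM}\in\RR$ is {\em max-min fair} if, whenever $\vec r\in\RR$ has $r_i>r_i^{MM}$, some $j$ satisfies $r_j<r_j^{MM}\le r_i^{MM}$. This point exists and is unique, and its sorted components are lexicographically largest in $\RR$~\cite{RL}. The {\em proportional fair} (PF) point $\vec r^{PF}$ is the unique maximizer of $\sum_i\log r_i$. Their sum rates are $\Cmm$ and $\Cpf$, and the largest sum rate in $\RR$ is $\Csum$. The {\em efficiency} of $\vec r$ is $\vec r(\Omega)/\Csum$. A point is {\em Pareto optimal} if no other point of $\RR$ is at least as large in every component.

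Let $x_{[1]}\le\cdots\le x_{[K]}$ be the sorted components of $\vec x$, and consider the inequalities
\begin{equation}
 \sum_{i=1}^k x_{[i]}\ \ge\ \sum_{i=1}^k y_{[i]},\qquad k=1,\ldots,K. \label{eq:maj}
\end{equation}
If they hold, with equality for $k=K$, then $\vec x$ is {\em majorized} by $\vec y$, written $\vec x\preceq\vec y$. A function is {\em Schur-convex} if it is nondecreasing in this order.

We call $\vec x\in\RR$ a {\em fair point} if \eqref{eq:maj} holds for all $\vec y\in\RR$. A fair point is max-min fair and has efficiency one. It is also proportional fair, because \eqref{eq:maj} implies $\sum\theta(x_i)\ge\sum\theta(y_i)$ for increasing concave $\theta$~\cite{MO}.

A {\em polymatroid} is a region $\{\vec r\in\mathbb{R}_+^K: \vec r(S)\le\phi(S)\text{ for all }S\}$ in which $\phi$ is a rank function, that is, monotone and submodular with $\phi(\emptyset)=0$. Every polymatroid has a fair point. This follows from the majorization theorem of~\cite[Section~4.2]{SS}, since every point of a polymatroid lies below one of maximal sum rate.

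\bigskip

A random vector $W$ in $\mathbb{R}^L$ is an {\em admissible noise} if it has a density, $\E\log(1+|W|)<\infty$, and its differential entropy $h(W)$ is finite. Uniform, Laplace and stable noises are admissible, and so are finite mixtures of Gaussian densities. No smoothness, symmetry or finite variance is required.

\begin{lemma}\label{lem:usc}
Let $W$ be admissible, and let $V,V_1,V_2,\ldots$ be independent of $W$, with finite second moments. Then $W+V$ is admissible, and
\[
 h(W)\le h(W+V)\le A_W+L\log(1+\E|V|^2)
\]
for a constant $A_W$. If $V_n\to V$ in law and $\sup_n\E|V_n|^2<\infty$, then $\limsup_n h(W+V_n)\le h(W+V)$.
\end{lemma}

\begin{proof}
The lower bound is standard. Let $\nu$ be the probability density proportional to $(1+|y|^2)^{-L}$. For $Y=W+V$,
\[
 h(Y)=L\,\E\log(1+|Y|^2)-D(Y\|\nu)+\text{const}.
\]
The inequality $1+|W+V|^2\le2(1+|W|^2)(1+|V|^2)$ gives the upper bound. It also shows that the variables $\log(1+|W+V_n|^2)$ are uniformly integrable, so their means converge. Finally, relative entropy is lower semicontinuous under convergence in law.
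\end{proof}

A random variable $U$ is a {\em factor} of $U'$ if $U'$ has the law of $U+V$ for some $V$ independent of $U$. Cram\'er's theorem states that all factors of a Gaussian vector are Gaussian, possibly degenerate~\cite{LO}.

\section{Capacity-Fairness Tradeoff}
\label{sec:results}

We take the MAC of~\cite{SS} and let the noise be arbitrary. The output is
\[
 Y=\sum_{i=1}^K X_i\vec s_i+Z .
\]
Here $X_i$ is a real input with average power at most $P_i>0$, the signature $\vec s_i$ is a unit vector in $\mathbb{R}^L$, and $Z$ is an admissible noise, drawn independently at each channel use. The {\em scalar} MAC has $L=1$ and $\vec s_i=1$.

We use the standard single-letter description of the capacity region $\RR$~\cite{EK,Han}. It is the closure of the set of $\vec r\in\mathbb{R}_+^K$ such that
\begin{equation}
 \vec r(S)\le h\Big(Z+\sum_{i\in S}X_i\vec s_i\,\Big|\,Q\Big)-h(Z)\qquad\text{for all }S\subseteq\Omega, \label{eq:region}
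\end{equation}
for some finite-valued time-sharing variable $Q$ and inputs that are independent given $Q$, with $\E X_i^2\le P_i$. The noise is independent of $Q$ and the inputs. For fixed inputs the right side is a rank function. Its increments along the sets $\{1,\ldots,k\}$ therefore form a point of $\RR$, the {\em successive decoding point}~\cite{TH}.

In the main theorem, ``every MAC'' means every choice of $K$, powers and signatures, with the noise held fixed.

\begin{theorem}\label{thm:main}
For an admissible noise $Z$ in $\mathbb{R}^L$, the following are equivalent.
\begin{enumerate}
\item[(a)] $Z$ is Gaussian.
\item[(b)] The capacity region of every MAC is a polymatroid.
\item[(c)] Every MAC has a fair point.
\item[(d)] $\Cmm=\Csum$ in every MAC.
\item[(e)] $\Cpf=\Csum$ in every MAC.
\item[(f)] $\vec r^{MM}=\vec r^{PF}$ in every MAC.
\end{enumerate}
\end{theorem}

For scalar non-Gaussian noise, (b), (c) and (d) already fail with two users, at every total power.

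\begin{theorem}\label{thm:two}
Let $Z$ be a scalar admissible noise that is not Gaussian, with single-user capacity function $C$. For each $P>0$ there is a closed, nowhere dense subset $\mathcal{E}_P$ of $(0,P)$ such that, for all $p\in(0,P)\setminus\mathcal{E}_P$, the two-user MAC with powers $p$ and $P-p$ has the following properties.
\begin{enumerate}
\item Its capacity region is not a polymatroid.
\item If $2C(p)\le C(P)$, as is the case for all small $p$, then $\Cmm<\Csum$.
\end{enumerate}
\end{theorem}

The exceptional set cannot be omitted. Example~1 shows that it can be infinite for uniform noise.

The next theorem limits what can be lost. It covers max-min fairness, proportional fairness and Nash bargaining solutions, since all are Pareto optimal.

\begin{theorem}\label{thm:eff}
In a scalar MAC with admissible noise and total power $P=\sum_iP_i$, every Pareto optimal point has efficiency at least
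\[
 1-\prod_{i=1}^K\Big(1-\frac{P_i}{P}\Big)\ >\ 1-\frac1e .
\]
There are such MACs with $\Cmm<0.88\,\Csum$, and such MACs with $\Cpf<0.88\,\Csum$.
\end{theorem}

For the Gaussian BC with noise powers $\vec N$ and total power $P_T$, Shum and Sung conjecture that $\vec N\preceq\vec N'$ implies $\Cpf(\vec N,P_T)\le\Cpf(\vec N',P_T)$~\cite[Section~5.2]{SS}.

\begin{theorem}\label{thm:BC}
Let $P_T>0$ and $K\ge2$. The function $\Cpf(\cdot,P_T)$ of the $K$-user Gaussian BC is Schur-convex if and only if $K=2$.
\end{theorem}

Table~\ref{table} collects the results for the scalar MAC.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & Gaussian noise & Any other admissible noise\\ \hline\hline
Region is a polymatroid & always & fails for some two-user MAC\\ \hline
$\Cmm=\Csum$ & always & fails for some two-user MAC\\ \hline
$\Cpf=\Csum$ & always & fails for some MAC\\ \hline
$\vec r^{MM}=\vec r^{PF}$ & always & fails for some MAC\\ \hline
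Efficiency of Pareto optima & $1$ & more than $1-1/e$\\ \hline
\end{tabular}
\end{center}
\caption{(Scalar MAC) Each of the first four properties, required for all numbers of users and all powers, singles out Gaussian noise.}
\label{table}
\end{table}

\section{Multiple-Access Channels}
\label{sec:MAC}

\subsection{Optimal Inputs and Their Factors}

Fix an admissible noise $W$ and a unit vector $\vec e$. For a real input $X$ independent of $W$, put
\[
 I(X)=h(W+X\vec e)-h(W),\qquad C(P)=\sup_{\E X^2\le P}I(X).
\]
We write $C_{W,\vec e}$ when the noise and the direction must be shown. By Lemma~\ref{lem:usc}, $C$ is finite and $C(P)\to0$ as $P\to0$. It is concave because entropy is concave. It is unbounded, since an input uniform on $n$ widely spaced points conveys nearly $\log n$. Hence $C$ is strictly increasing, and at each $P>0$ it has a supporting line of slope $\lambda>0$.

\begin{lemma}\label{lem:input}
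For each $P\ge0$ the supremum is attained by an input $U_P$, unique in law. It has mean zero and variance $P$, and $\E\exp(cU_P^2)<\infty$ for some $c>0$. Its law depends continuously on $P$. For $P>0$ and $\lambda$ as above, $U_P$ is also the only maximizer of $I(X)-\lambda\E X^2$ among inputs of finite power.
\end{lemma}

The proof is in the appendix. The next proposition is the first of the two main steps. Its use of Hadamard's theorem is borrowed from the classical proof of Cram\'er's theorem~\cite{LO}.

\begin{proposition}\label{prop:zeros}
Let $0\le a<b\le P$, and suppose that $U_p$ is a factor of $U_P$ for every $p\in[a,b]$. Then, for these $p$, $U_p$ has the law of $U_a$ plus an independent $\NN(0,p-a)$ variable.
\end{proposition}

\begin{proof}
Let $M_p(z)=\E e^{zU_p}$. By Lemma~\ref{lem:input}, each $M_p$ is an entire function of order at most two. Write $U_P=U_p+V$ in law, with independent summands. Then $\E V=0$, and for real $x$
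\[
 M_P(x)=M_p(x)\,\E e^{xV}.
\]
Both factors are at least one by Jensen's inequality, so both are at most $M_P(x)$. Hence $\E e^{zV}$ is entire and the identity holds for complex arguments. It follows that every zero of $M_p$ is a zero of $M_P$, and that $|M_p(z)|\le M_P(\mathrm{Re}\,z)$.

The family $\{M_p\}$ is thus locally bounded. On the imaginary axis it depends continuously on $p$, by Lemma~\ref{lem:input}. By Vitali's theorem, $p\mapsto M_p$ is continuous for locally uniform convergence.

Around any zero $z_0$ of $M_P$, take a closed disc containing no other zero of $M_P$. No $M_p$ vanishes in this disc except possibly at $z_0$. By the argument principle, the multiplicity of $z_0$ as a zero of $M_p$ is continuous in $p$. Being an integer, it is constant on $[a,b]$.

Therefore $M_p$ and $M_a$ have the same zeros, with the same multiplicities. By Hadamard's factorization theorem, $M_p/M_a$ is the exponential of a polynomial of degree at most two. Since $M_p(z)=1+pz^2/2+O(z^3)$, the quotient is $\exp((p-a)z^2/2)$.
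\end{proof}

\subsection{Gaussian Inputs}

The second step passes from the inputs to the noise. The optimality condition is a convolution equation, and it cannot simply be inverted, because the characteristic function of $Z$ may have zeros. We extract only the tail of the output density from it, and then compare two powers. The proof ends with the equality case of the Fisher information inequality of Stam and Blachman~\cite{Stam,Bla}, which we derive for completeness. A characterization by two signal-to-noise ratios also occurs in linear estimation~\cite{AVR}.

\begin{proposition}\label{prop:gauss}
Let $Z$ be admissible and $0<\tau_1<\tau_2$. Suppose that, for $\tau\in\{\tau_1,\tau_2\}$ and every unit vector $\vec e$, the input $\NN(0,\tau)$ is optimal at power $\tau$ in direction $\vec e$ for the noise $Z+\NN(0,\tau(\mat I-\vec e\vec e^T))$, where the two terms are independent. Then $Z$ is Gaussian.
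\end{proposition}

For $L=1$, the hypothesis says only that a Gaussian input is optimal for $Z$ at two powers.

\begin{proof}
Fix one of the two values of $\tau$. Let $Y=Z+G$ with $G\sim\NN(0,\tau\mat I)$ independent of $Z$. Write the density of $Y$ as $(2\pi\tau)^{-L/2}e^{-u(y)}$. The function $u$ is smooth and positive, and $\E u(Y)<\infty$ because $h(Y)$ is finite. Differentiating the convolution gives
\begin{equation}
 \E[G\mid Y]=\tau\nabla u(Y). \label{eq:score}
\end{equation}
The function $\exp(|y|^2/(2\tau)-u(y))$ is a mixture of exponentials of linear functions, so it is log-convex. The Hessian of $u$ is therefore at most $\mat I/\tau$, and
\[
 0\le u(y-\tau\nabla u(y))\le u(y)-\frac\tau2|\nabla u(y)|^2 .
\]
Thus $|\nabla u|^2\le2u/\tau$, and $\sqrt u$ is Lipschitz with constant $\kappa=(2\tau)^{-1/2}$. In particular the Fisher matrix $\mat J=\E[\nabla u(Y)\nabla u(Y)^T]$ is finite.

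\medskip
{\em The optimality condition.} Fix $\vec e$, and put $X=\vec e^TG$ and $W=Y-X\vec e$. These are independent, and $X$ is optimal for the noise $W$. Define $\psi(x)=\E u(W+x\vec e)$. We have $u(W+x\vec e)\le2u(Y)+(x-X)^2/\tau$. Together with the bound on $\nabla u$, this shows that $\psi$ is finite and can be differentiated under the expectation.

Let $b$ be bounded with $\E b(X)=0$, and multiply the density of $X$ by $1+\epsilon b$, for small $\epsilon$ of either sign. The output density is multiplied by $1+\epsilon\E[b(X)\mid Y=y]$. Its entropy therefore changes by $\epsilon\E[b(X)\psi(X)]+O(\epsilon^2)$. By Lemma~\ref{lem:input}, there is a $\lambda>0$ such that
\[
 \E\big[b(X)(\psi(X)-\lambda X^2)\big]=0
\]
for all such $b$. Since $X$ has a positive density and $\psi$ is continuous, $\psi(x)-\lambda x^2$ is constant. By \eqref{eq:score},
\[
 2\lambda\tau=\E[X\psi'(X)]=\E[X\,\vec e^T\nabla u(Y)]=\tau\,\vec e^T\mat J\vec e .
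\]
Also $\E u(Y+x\vec e)=\E\psi(X+x)=\E u(Y)+\lambda x^2$. As $\vec e$ is arbitrary, $\mat J$ is positive definite and
\begin{equation}
 \E u(Y+y)=\E u(Y)+\tfrac12y^T\mat Jy\qquad\text{for all }y\in\mathbb{R}^L. \label{eq:shift}
\end{equation}

{\em The tail.} For $|y|\ge1$, the Lipschitz property gives
\[
 \frac{\big|\sqrt{u(Y+y)}-\sqrt{u(y)}\big|}{|y|}\le
 \min\Big\{\frac{\kappa|Y|}{|y|},\ \sqrt{u(Y)}+\sqrt{u(0)}+2\kappa\Big\}.
\]
The second bound is square integrable, so the left side tends to zero in mean square as $|y|\to\infty$. Hence $\sqrt{u(y)}=\sqrt{\E u(Y+y)}+o(|y|)$, and \eqref{eq:shift} yields
\begin{equation}
 u(y)=\tfrac12y^T\mat Jy+o(|y|^2). \label{eq:tail}
\end{equation}

{\em Two powers.} Use subscripts $1$ and $2$ for the two values of $\tau$. Write $Y_2=Y_1+G'$, where $G'\sim\NN(0,\delta\mat I)$ is independent of $Y_1$ and $\delta=\tau_2-\tau_1$. For each $\epsilon\in(0,1)$, \eqref{eq:tail} places the density of $Y_1$ between positive multiples of the two functions $\exp(-(1\pm\epsilon)y^T\mat J_1y/2)$. Convolving these bounds with the density of $G'$, and letting $\epsilon\to0$, gives
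\[
 u_2(y)=\tfrac12y^T(\mat J_1^{-1}+\delta\mat I)^{-1}y+o(|y|^2).
\]
Comparison with \eqref{eq:tail} for $u_2$ shows that $\mat J_2^{-1}=\mat J_1^{-1}+\delta\mat I$.

Differentiating the convolution through either factor gives
\[
 \nabla u_2(Y_2)=\E[\nabla u_1(Y_1)\mid Y_2]=\delta^{-1}\E[G'\mid Y_2].
\]
So $V=\mat J_1^{-1}\nabla u_1(Y_1)+G'$ satisfies $\E[V\mid Y_2]=\mat J_2^{-1}\nabla u_2(Y_2)$. Moreover,
\[
 \E|V|^2=\mathrm{tr}\,\mat J_1^{-1}+L\delta=\mathrm{tr}\,\mat J_2^{-1}=\E\big|\E[V\mid Y_2]\big|^2 .
\]
Hence $V=\E[V\mid Y_2]$ almost surely. The pair $(Y_1,G')$ has a positive density, so by continuity
\[
 \mat J_2^{-1}\nabla u_2(y+v)=\mat J_1^{-1}\nabla u_1(y)+v\qquad\text{for all }y,v.
\]
Taking $y=0$ shows that $u_2$ is quadratic. Thus $Y_2$ is Gaussian, and so is its factor $Z$.
\end{proof}

\subsection{Greedy, Max-min and Proportional Fair Allocations}

Let the users of a MAC choose their inputs one after another. Put $W_0=Z$. User $k$ takes the optimal input $X_k^*$ of power $P_k$ for the noise $W_{k-1}$ and the direction $\vec s_k$, independently of the earlier users. Set
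\[
 W_k=W_{k-1}+X_k^*\vec s_k,\qquad g_k=h(W_k)-h(W_{k-1})=C_{W_{k-1},\vec s_k}(P_k)>0 .
\]
We call $\vec g$ the {\em greedy vector}. It is a successive decoding point, so it lies in $\RR$. The next lemma, proved in the appendix, says that time sharing cannot improve it lexicographically.

\begin{lemma}\label{lem:lex}
If $\vec r\in\RR$ and $r_j\ge g_j$ for all $j<k$, then $r_k\le g_k$.
\end{lemma}

To {\em split} user $j$ is to replace it by a group of users with signature $\vec s_j$ and powers $a_{jl}P_j$, where $a_{jl}>0$ and $\sum_la_{jl}=1$.

\begin{lemma}\label{lem:split}
If $\vec R$ is in the original region, then $(a_{jl}R_j)_{j,l}$ is in the region of the split MAC. Conversely, the group sums of any point in the region of the split MAC form a point of the original region. In particular, splitting does not change $\Csum$.
\end{lemma}

\begin{proof}
In each group $j$, independently select member $l$ with probability $a_{jl}$, and append the selections to $Q$. The selected member sends $X_j$ and the others are silent. This meets the power constraints. Given the selections, assigning $R_j$ to the selected member of group $j$ satisfies \eqref{eq:region}. Averaging proves the first claim.

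For the second, subtract from each input its conditional mean given $Q$. This preserves \eqref{eq:region} and does not increase any power. The inputs of group $j$ are now uncorrelated, so their sum has power at most $P_j$ and can serve as $X_j$. Both claims pass to the closures.
\end{proof}

In particular, the scalar MAC has $\Csum=C(\sum_iP_i)$. Splitting also turns the greedy vector into a fair allocation.

\begin{proposition}\label{prop:fair}
Split each user $j$ into $n_j$ users of equal power.
\begin{enumerate}
\item If $g_1/n_1\le\cdots\le g_K/n_K$, the max-min fair point gives $g_j/n_j$ to each member of group $j$.
\item The PF point gives $R_j/n_j$ to each member of group $j$, where $\vec R$ maximizes $\sum_jn_j\log R_j$ over the original region $\RR$. The vector $\vec g$ is a limit of such maximizers.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The allocation is feasible by Lemma~\ref{lem:split}. Suppose a feasible point raises the rate of a member of group $k$ and lowers no rate that was at most $g_k/n_k$. Its group sums satisfy $R_j\ge g_j$ for $j<k$ and $R_k>g_k$. This contradicts Lemmas~\ref{lem:lex} and~\ref{lem:split}.

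(2) The first claim follows from Lemma~\ref{lem:split} and the concavity of the logarithm. For $0\le k<K$, let
\[
 F_k=\{\vec R\in\RR: R_j=g_j\text{ for }j\le k\},
\]
and let $\vec R^{(k)}$ be the unique maximizer of $\sum_{j>k}n_j\log R_j$ on $F_k$. By Lemma~\ref{lem:lex}, $R_{k+1}\le g_{k+1}$ on $F_k$, and so $\vec R^{(K-1)}=\vec g$.

It suffices to show that $\vec R^{(k)}\to\vec R^{(k+1)}$ as $n_{k+1}\to\infty$ with the later $n_j$ fixed. Since $\vec R^{(k+1)}\in F_k$,
\[
 0\le n_{k+1}\log\frac{g_{k+1}}{R^{(k)}_{k+1}}\le\sum_{j>k+1}n_j\log\frac{R_j^{(k)}}{R_j^{(k+1)}} .
\]
The right side is bounded above, so every limit point of $\vec R^{(k)}$ lies in $F_{k+1}$. The right side is also nonnegative, so the limit point is the maximizer on $F_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $Z$ is Gaussian, independent Gaussian inputs of full power maximize all the bounds in \eqref{eq:region} at once. So (a) implies (b). By Section~\ref{sec:def}, (b) implies (c), and (c) implies (d), (e) and (f). We show that each of the last three implies
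\begin{equation}
 \vec g(\Omega)=\Csum\quad\text{in every MAC}, \label{eq:G}
\end{equation}
and that \eqref{eq:G} implies (a).

Under (d), choose the $n_j$ as in Proposition~\ref{prop:fair}(1), and recall that splitting preserves $\Csum$. Under (e), all the maximizers in Proposition~\ref{prop:fair}(2) have sum $\Csum$, and so does their limit $\vec g$.

Under (f), the two parts together show that $\vec g$ maximizes $\sum_jn_j\log R_j$ whenever $n_1/g_1\ge\cdots\ge n_K/g_K$. The first-order condition is
\[
 \sum_j\frac{n_j}{g_j}(R_j-g_j)\le0\qquad\text{for all }\vec R\in\RR .
\]
The cone of permitted vectors $(n_j)$ has nonempty interior and contains $\vec g$. We can therefore choose integer vectors in it whose directions tend to that of $\vec g$. In the limit, $\vec R(\Omega)\le\vec g(\Omega)$, which is \eqref{eq:G}.

Now assume \eqref{eq:G}. Take any $m\ge0$ users, and let $W=W_m$. Append two users with a common signature $\vec e$ and powers $p$ and $P-p$. They arise by splitting one user of power $P$, so
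\[
 \Csum\ge g_1+\cdots+g_m+C_{W,\vec e}(P).
\]
By \eqref{eq:G}, $g_{m+1}+g_{m+2}\ge C_{W,\vec e}(P)$. Thus $X^*_{m+1}+X^*_{m+2}$, which has power $P$, is optimal for the noise $W$ in direction $\vec e$. By uniqueness, $U_p$ is a factor of $U_P$ for this noise and direction. This holds for all $0<p<P$, and trivially at the endpoints. Proposition~\ref{prop:zeros}, with $a=0$ and $b=P$, shows that $U_P$ is Gaussian.

Hence every greedy input in every MAC is Gaussian. Given $\tau$ and $\vec e$, take $L$ users of power $\tau$ whose signatures form an orthonormal basis ending with $\vec e$. Then $W_{L-1}$ is $Z$ plus an independent $\NN(0,\tau(\mat I-\vec e\vec e^T))$ vector, and $X_L^*$ is $\NN(0,\tau)$. By Proposition~\ref{prop:gauss}, $Z$ is Gaussian.
\end{proof}

\subsection{Two Users}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\mathcal{E}_P$ be the set of $p\in(0,P)$ for which $U_p$ is a factor of $U_P$. It is closed in $(0,P)$, because the law of $U_p$ is continuous in $p$ and the complementary summands, having power at most $P$, form a tight family.

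Suppose that $\mathcal{E}_P$ contains an interval $[a,b]$ with $a<b$, and put $W=Z+U_a$. Let $0<\tau\le b-a$ and $G\sim\NN(0,\tau)$. For any independent $X$ with mean zero and power at most $\tau$, Proposition~\ref{prop:zeros} gives
\[
 h(W+X)\le h(Z)+C(a+\tau)=h(W+G).
\]
So a Gaussian input is optimal for $W$ at all these powers. By Proposition~\ref{prop:gauss}, $W$ is Gaussian, and by Cram\'er's theorem so is $Z$. This contradiction shows that $\mathcal{E}_P$ is nowhere dense.

The largest rate of user 1 is $C(p)$, and $\Csum=C(P)$. Consider the corner
\[
 \vec c=\big(C(p),\,C(P)-C(p)\big).
\]
If $\vec c\in\RR$, Lemma~\ref{lem:lex} gives $g_1+g_2\ge C(P)$. Then $X_1^*+X_2^*$ has the law of $U_P$, and $p\in\mathcal{E}_P$. Conversely, if $U_P=U_p+V$ in law, then $\vec c$ is the successive decoding point of the inputs $U_p$ and $V$. Thus
\begin{equation}
 \vec c\in\RR\iff p\in\mathcal{E}_P. \label{eq:corner}
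\end{equation}
If $\RR$ is a polymatroid, then $\vec c$ is one of its vertices. This proves part~1.

For part~2, suppose that $2C(p)\le C(P)$ and that the max-min fair point $\vec r$ has sum $C(P)$. If $r_1<C(p)$, then $r_2>r_1$. The feasible point $(C(p),0)$ would then raise $r_1$ while lowering only a larger rate, contrary to max-min fairness. Hence $\vec r=\vec c$, and $p\in\mathcal{E}_P$.
\end{proof}

\paragraph{Example 1} Let $Z$ be uniform on $[-\frac12,\frac12]$. The single-user problem for this noise was solved by Zhang~\cite{Zhang}, and we rederive the part we need. For $\lambda>0$, let $\Theta_\lambda(y)=\sum_{n\in\mathbb{Z}}e^{-\lambda(y-n)^2}$, and define two even probability densities by
\[
 f_\lambda(y)=\frac{e^{-\lambda y^2}}{\Theta_\lambda(y)},\qquad
 k_\lambda(y)\propto\frac{e^{-\lambda y^2}}{\Theta_\lambda(y+\frac12)} .
\]
We show in the appendix that
\begin{equation}
 f_{\lambda/2}=f_\lambda*k_\lambda . \label{eq:theta}
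\end{equation}
Let $v(\lambda)$ be the variance of $f_\lambda$ minus $1/12$. As $\lambda\to\infty$, $f_\lambda$ tends almost everywhere to the density of $Z$. Since $f_\lambda(y)\le\min\{1,e^{-\lambda(2|y|-1)}\}$, we also have $v(\lambda)\to0$. Iterating \eqref{eq:theta} then shows that $f_\lambda$ is the density of $Z+\sum_{j\ge1}V_j$, where the $V_j$ are independent with densities $k_{2^j\lambda}$. The series converges in mean square and has power $v(\lambda)$.

This input is optimal. For any input of power at most $v(\lambda)$, the output $Y$ is uniform modulo one, and so
\[
 h(Y)\le-\E\log f_\lambda(Y)=\lambda\E Y^2+\int_0^1\log\Theta_\lambda(y)\,dy\le h(f_\lambda).
\]
Each tail of the series is optimal for the same reason, and it is a factor of the whole sum. For $P=v(\lambda)$, the set $\mathcal{E}_P$ therefore contains the infinite sequence $v(2^j\lambda)$, $j\ge1$, which tends to zero. By \eqref{eq:corner}, the corner is achieved at each of these powers. For large $j$ it is max-min fair by Proposition~\ref{prop:fair}(1), and then $\Cmm=\Csum$.

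\subsection{Efficiency}

The lower bound in Theorem~\ref{thm:eff} has the form of the greedy bound for submodular maximization~\cite{NWF}. A Pareto optimal point need not be greedy, so we use a weighted version of that argument.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:eff}]
Assume $K\ge2$, and write $C=C(P)=\Csum$. In a compact convex set, the maximizers of linear functions with strictly positive coefficients are dense among the Pareto optimal points~\cite{ABB}. We may thus assume that $\vec r$ maximizes $\sum_iw_ir_i$, with $w_1\ge\cdots\ge w_K>0$. Put $d_l=w_l-w_{l+1}$, where $w_{K+1}=0$.

For any choice of inputs, let $H_l=h(Z+X_1+\cdots+X_l\mid Q)-h(Z)$, which lies in $[0,C]$. The successive decoding point is feasible, so
\begin{equation}
 \sum_ld_lH_l\le\sum_iw_ir_i . \label{eq:weighted}
\end{equation}
Choose a sequence of inputs that achieve points tending to $\vec r$, and along which each $H_l$ converges to a limit $H_l^*$. Then $H_l^*\ge r_1+\cdots+r_l$, so the $H_l^*$ give equality in \eqref{eq:weighted}. As $d_K>0$, we have $H_K^*=\vec r(\Omega)$. Define
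\[
 \pi_l=\prod_{j\le l}(1-P_j/P),\qquad D_l=(C-H_l^*)/\pi_l ,
\]
with $\pi_0=1$ and $H_0^*=0$.

Fix $0\le k<K$, and change the inputs of the users $j>k$ as follows. Independently of everything else, user $j$ sends a copy of $U_P$ with probability $P_j/P$ and is otherwise silent. Append these on-off decisions to $Q$. For $l>k$, users $k+1,\ldots,l$ are all silent with probability $\pi_l/\pi_k$. If one of them is active, the first $l$ users together convey at least $C$, since adding independent terms cannot reduce entropy. The new values $H_l'$ therefore satisfy
\[
 C-H_l'\le\frac{\pi_l}{\pi_k}(C-H_k)\quad(l>k),\qquad H_l'=H_l\quad(l\le k).
\]
Applying \eqref{eq:weighted} to the $H_l'$ and passing to the limit gives
\[
 \sum_{l>k}d_l\pi_lD_l\le\sum_{l>k}d_l\pi_lD_k .
\]
So for every $k<K$ there is an $l>k$ with $D_l\le D_k$. Starting from $D_0=C$, we reach $D_K\le C$. This says that $\vec r(\Omega)\ge(1-\pi_K)C$. Finally, $\pi_K<\exp(-\sum_jP_j/P)=1/e$.
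\end{proof}

The following example proves the rest of Theorem~\ref{thm:eff}.

\paragraph{Example 2} Let $Z$ have density $c(1+\epsilon\cos z)\varphi_\sigma(z)$, where $0<\epsilon<1$, $\varphi_\sigma$ is the $\NN(0,\sigma^2)$ density, $\sigma=\epsilon^{-2}$, and $c\le1$ normalizes. We claim that as $\epsilon\to0$, uniformly over inputs with $\E X^2\le3/2$,
\begin{equation}
 I(X)=\frac{\epsilon^2}{4}\big(1-|\E e^{iX}|^2\big)+O(\epsilon^3). \label{eq:ripple}
\end{equation}

Let $\bar Y$ be the output modulo $2\pi$, so that $I(X)=I(X;\bar Y)+I(X;Y\mid\bar Y)$. Given $X=x$ and $\bar Y=y$, the law $\nu_{x,y}$ of $Y$ is the same as for $\NN(0,\sigma^2)$ noise, because the periodic factor cancels. The density of $\bar Y$ given $X$ is at most twice that for Gaussian noise. The chain rule for relative entropy gives
\[
 I(X;Y\mid\bar Y)\le\E D(\nu_{X,\bar Y}\|\nu_{0,\bar Y})\le2\,\frac{\E X^2}{2\sigma^2}=O(\epsilon^4).
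\]
Up to an error $O(e^{-\sigma^2/2})$, the density of $\bar Y$ is a translate of $(1+\epsilon\beta\cos y)/(2\pi)$, with $\beta=|\E e^{iX}|$. Its entropy is $\log2\pi-\epsilon^2\beta^2/4+O(\epsilon^3)$. Given $X$, the same holds with $\beta=1$. This proves \eqref{eq:ripple}.

Take $n\ge2$ users of power $3/(2n)$ each. An input of variance $v$ has $|\E e^{iX}|^2=\E\cos(X-X')\ge1-v$, where $X'$ is an independent copy. Hence
\[
 \vec g(\Omega)\le\frac{\epsilon^2}{4}\Big(1-\big(1-\tfrac{3}{2n}\big)^n\Big)+O(\epsilon^3).
\]
The equiprobable input $\pm\sqrt{3/2}$ gives $\Csum\ge\frac{\epsilon^2}{4}\sin^2\sqrt{3/2}+O(\epsilon^3)$. Since
\[
 \frac{1-e^{-3/2}}{\sin^2\sqrt{3/2}}=0.8778\ldots,
\]
we have $\vec g(\Omega)<0.88\,\Csum$ for large $n$ and small $\epsilon$. By Proposition~\ref{prop:fair}, suitable splittings of this MAC have $\Cmm<0.88\,\Csum$ and $\Cpf<0.88\,\Csum$, respectively.

\section{Broadcast Channels}
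\label{sec:BC}

Consider a Gaussian BC with noise powers $0<N_1\le\cdots\le N_K$. Let $p_i$ be the power of user $i$, and put $x_i=p_1+\cdots+p_i$, with $x_0=0$ and $x_K=P_T$. On the boundary of the capacity region, the doubled rates are
\[
 \rho_i=2r_i=\log\frac{N_i+x_i}{N_i+x_{i-1}} .
\]
At the PF point all $p_i$ are positive. Differentiating $\sum_j\log\rho_j$ in $x_i$ gives the equations of~\cite[Section~5.2]{SS},
\begin{equation}
 \rho_i(N_i+x_i)=\rho_{i+1}(N_{i+1}+x_i),\qquad i=1,\ldots,K-1. \label{eq:PF}
\end{equation}

\subsection{Two Users}

\begin{proof}[Proof of Theorem~\ref{thm:BC} for $K=2$]
Let $c$ be the common value of the two sides of \eqref{eq:PF}, and note that $\rho_1\ge\rho_2$. The difference of the two sides has derivative $2+\rho_1-\rho_2>0$ in $x_1$ at any solution. The solution is thus unique and depends smoothly on the noise powers.

We must show that the sum rate does not decrease along $(N_1-\theta,N_2+\theta)$. Put
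\[
 A=e^{\rho_1}-1-\rho_1>0,\qquad B=e^{-\rho_2}-1+\rho_2>0 .
\]
Implicit differentiation of \eqref{eq:PF} gives $dx_1/d\theta=(B-A)/(2+\rho_1-\rho_2)\ge-A/2$. Using $1/(N_i+x_1)=\rho_i/c$, we obtain
\begin{align*}
 c\,\frac{d(\rho_1+\rho_2)}{d\theta}
 &=\rho_1(\rho_1+A)-\rho_2(\rho_2-B)+(\rho_1-\rho_2)\frac{dx_1}{d\theta}\\
 &\ge\rho_1^2-\rho_2^2+\tfrac12(\rho_1+\rho_2)A>0 . \qedhere
\end{align*}
\end{proof}

\subsection{Three or More Users}

With a third user, spreading the noise powers of the weak users can draw power away from the strong one. The next proposition measures this effect.

\begin{proposition}\label{prop:BC}
Fix $N_1$, $P_T$ and $0<n_2\le\cdots\le n_K$, and let $N_i=Mn_i$ for $i\ge2$. There are $\bar\rho,\bar q>0$, depending only on $N_1$, $P_T$ and $K$, such that as $M\to\infty$,
\[
 2\Cpf=\bar\rho+\bar q\sum_{i=2}^K\frac{c_i}{N_i}+O(M^{-2}),\qquad
 c_i=1-\frac{(K-i+\frac12)\bar\rho}{K+(K-1)\bar\rho}.
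\]
\end{proposition}

\begin{proof}
Let $q(p)=(N_1+p)\log(1+p/N_1)$. For $i\ge2$, uniformly over the power allocations,
\begin{align*}
 \rho_i(N_i+x_{i-1})&=p_i-\frac{p_i^2}{2N_i}+O(M^{-2}),\\
 \rho_i(N_i+x_i)&=p_i+\frac{p_i^2}{2N_i}+O(M^{-2}).
\end{align*}
The left side of \eqref{eq:PF} for $i=1$ is $q(p_1)$. Solving the equations in turn gives
\[
 p_i=q(p_1)+q(p_1)^2\Big(\sum_{j=2}^{i-1}\frac1{N_j}+\frac1{2N_i}\Big)+O(M^{-2}),\qquad i\ge2 .
\]
Summing, and writing $T=\sum_{i\ge2}(K-i+\frac12)/N_i$, we get
\[
 P_T=p_1+(K-1)q(p_1)+q(p_1)^2T+O(M^{-2}).
\]
Let $\bar p>0$ be the unique solution of $\bar p+(K-1)q(\bar p)=P_T$, and put $\bar q=q(\bar p)$ and $\bar\rho=\log(1+\bar p/N_1)$. Since $q$ is increasing and $q'(\bar p)=1+\bar\rho$,
\[
 p_1=\bar p-\frac{\bar q^2T}{K+(K-1)\bar\rho}+O(M^{-2}).
\]
Now $\rho_1=\bar\rho+(p_1-\bar p)\bar\rho/\bar q+O(M^{-2})$, and $\rho_i=\bar q/N_i+O(M^{-2})$ for $i\ge2$. Adding these proves the formula.
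\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BC} for $K\ge3$]
Here $0<c_2<c_K$. Choose $0<\delta<(c_K-c_2)/(c_K+c_2)$, and let
\[
 \vec N=(N_1,M,\ldots,M),\qquad \vec N'=(N_1,(1-\delta)M,M,\ldots,M,(1+\delta)M).
\]
Then $\vec N\preceq\vec N'$. By Proposition~\ref{prop:BC},
\[
 \Cpf(\vec N',P_T)-\Cpf(\vec N,P_T)=\frac{\bar q\delta}{2M}\Big(\frac{c_2}{1-\delta}-\frac{c_K}{1+\delta}\Big)+O(M^{-2}),
\]
which is negative for large $M$.
\end{proof}

\section{Conclusion}

Among admissible additive noises, only the Gaussian one gives every power-constrained MAC a fair point. For any other noise, each pair of the three allocation rules comes into conflict in some MAC. In the scalar MAC the loss in sum rate stays below a fraction $1/e$. In the Gaussian BC, spreading the noise powers at a fixed sum always helps the proportional fair sum rate when there are two users, but not when there are more.

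Two questions remain open. For both fair allocations in the scalar MAC, we have located the worst efficiency only between $1-1/e$ and $0.88$. Also, our proofs that (e) and (f) imply Gaussian noise use arbitrarily many users, and we do not know whether two are enough.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:input}]
The case $P=0$, including continuity there, is trivial, so let $P>0$. The laws with $\E X^2\le P$ form a weakly compact set, and a maximizer exists by Lemma~\ref{lem:usc}. It has mean zero and variance $P$, because $I$ is invariant under translation and $C$ is strictly increasing. By the choice of $\lambda$, it also maximizes $\Lambda(X)=I(X)-\lambda\E X^2$. The maximal value $\Lambda^*$ is nonnegative.

Let $X$ be any maximizer of $\Lambda$. For an integer $n\ne0$, let $\pi=\Pr(n\le X<n+1)$, and suppose $0<\pi<1$. Let $X'$ and $X''$ have the laws of $X$ conditioned on this event and on its complement. Revealing the event shows that
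\[
 \Lambda^*\le\pi\Lambda(X')+(1-\pi)\Lambda(X'')+\pi\log(e/\pi),
\]
where the last term bounds the binary entropy of $\pi$. We have $\Lambda(X'')\le\Lambda^*$. By translation invariance, $\Lambda(X')\le C(1)-\lambda(|n|-1)^2$. Hence
\[
 \pi\le\exp\big(1+C(1)-\lambda(|n|-1)^2\big).
\]
If instead $\pi=1$ for some $n$, then $X$ is bounded. In either case $\E e^{cX^2}<\infty$ for $c<\lambda$, and the characteristic function of $X$ is entire.

Entropy is strictly concave, so two maximizers of $\Lambda$ give the same output law. The characteristic function of $\vec e^TW$ is nonzero near the origin. The characteristic functions of the two inputs therefore agree near the origin, and hence everywhere.

Finally, let $P_n\to P$. Any weak limit point of the $U_{P_n}$ has power at most $P$. By Lemma~\ref{lem:usc} it conveys at least $\lim C(P_n)=C(P)$, so it is $U_P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lex}]
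We first remove the closure from the description of $\RR$. For a law $\mu$ on $\mathbb{R}$, let $v(\mu)$ be its second moment. For a tuple $\boldsymbol\mu=(\mu_1,\ldots,\mu_K)$, let $H_S(\boldsymbol\mu)$ be the right side of \eqref{eq:region} for independent inputs with these laws and no time sharing.

Take points $\vec r^n\to\vec r$ that satisfy \eqref{eq:region}. Let $\boldsymbol\mu^n$ be the random tuple of conditional input laws given $Q$, and put $v_n=\sum_iv(\mu_i^n)$. Then $\E v_n\le\sum_iP_i$. The sets $\{\mu: v(\mu)\le B\}$ are weakly compact, so by Markov's inequality the laws of $(\boldsymbol\mu^n,v_n)$ are tight. By the theorems of Prokhorov and Skorokhod, we may assume that these pairs converge almost surely. Let $\boldsymbol\mu$ be the limit of $\boldsymbol\mu^n$.

Almost surely the sequence $v_n$ is bounded, so Lemma~\ref{lem:usc} gives $\limsup H_S(\boldsymbol\mu^n)\le H_S(\boldsymbol\mu)$. The same lemma bounds $H_S(\boldsymbol\mu^n)$ by a constant plus $L\log(1+Kv_n)$, which is uniformly integrable. Fatou's lemma and its reverse form now give
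\[
 \E v(\mu_i)\le P_i,\qquad \vec r(S)\le\E H_S(\boldsymbol\mu)\quad\text{for all }i\text{ and }S.
\]

We proceed by induction on $m\le k$. Suppose that $\mu_j$ is almost surely the law of $X_j^*$ for all $j<m$. Let $I$, $\lambda$ and $\Lambda$ refer to the noise $W_{m-1}$, the direction $\vec s_m$ and the power $P_m$. The constraint for $S=\{1,\ldots,m\}$ reads
\[
 r_1+\cdots+r_m\le g_1+\cdots+g_{m-1}+\E I(\mu_m).
\]
Since $r_j\ge g_j$ for $j<m$,
\[
 r_m\le\E I(\mu_m)\le\E\Lambda(\mu_m)+\lambda P_m\le g_m .
\]
If $m=k$, we are done. Otherwise $r_m\ge g_m$, so $\mu_m$ maximizes $\Lambda$ almost surely. By Lemma~\ref{lem:input} it is the law of $X_m^*$, and the induction continues.
\end{proof}

\begin{proof}[Proof of \eqref{eq:theta}]
We use Jacobi's triple product~\cite[Chapter~21]{WW}. In the strip $0\le\mathrm{Im}\,y\le\pi/\lambda$, the zeros of $\Theta_\lambda$ are simple and lie at $m+i\pi/(2\lambda)$, $m\in\mathbb{Z}+\frac12$. By periodicity, $\Theta_\lambda'$ has the same value at all of them. Under $y\mapsto y+i\pi/\lambda$, the function $f_\lambda$ is unchanged and $k_\lambda$ changes sign.

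Integrate $e^{i\omega y}f_\lambda(y)$ and $e^{i\omega y}k_\lambda(y)$ around the strip. The vertical sides, placed midway between poles, vanish in the limit because of the factor $e^{-\lambda y^2}$. Put $q=e^{-\lambda}$ and $T_n=1-2q^n\cos\omega+q^{2n}$. Up to factors independent of $\omega$, the residue theorem and the triple product give
\begin{align*}
 \hat f_\lambda(\omega)&\propto\frac{\sum_{m\in\mathbb{Z}+1/2}q^{m^2}e^{im(\omega-\pi)}}{\sinh(\pi\omega/(2\lambda))}
 \propto\frac{\sin(\omega/2)\prod_{n\ge1}T_{2n}}{\sinh(\pi\omega/(2\lambda))},\\
 \hat k_\lambda(\omega)&\propto\frac{\sum_{m\in\mathbb{Z}}q^{m^2}e^{im(\omega-\pi)}}{\cosh(\pi\omega/(2\lambda))}
 \propto\frac{\prod_{n\ge1}T_{2n-1}}{\cosh(\pi\omega/(2\lambda))}.
\end{align*}
Their product is proportional to $\sin(\omega/2)\prod_{n\ge1}T_n/\sinh(\pi\omega/\lambda)$. This is the first formula with $\lambda/2$ in place of $\lambda$. Both sides of \eqref{eq:theta} are probability densities, so the constant of proportionality is one.
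\end{proof}

\end{document}
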